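# Damped Subtraction: A Short Algebraic Proof of the Nyström Attention Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The error guarantee for the preconditioned Nyström attention of LoSpAttn rests on a cited Lipschitz inequality for softmax, and exact recovery is established by a separate block-matrix computation. We give a self-contained proof that needs neither. The approximation error vanishes at every landmark, so any multiple of it can be subtracted at no cost. For a suitable multiple, the required estimate reduces to the nonnegativity of a square. The argument proves the full theorem with its original constant, and it replaces the linear factor $\delta=R_0h_m/\sqrt d$ by the smaller $\tanh\delta$.

## 1. Introduction

Exact self-attention [1] takes time quadratic in the number of tokens $N$, which has motivated approximations built from a few landmark vectors. For queries and keys $\mathbf Q,\mathbf K\in\mathbb R^{N\times d}$, the matrix to be approximated is

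$$
\mathbf S=\operatorname{diag}(\mathbf G\mathbf 1)^{-1}\mathbf G,\qquad \mathbf G=\exp\big(\mathbf Q\mathbf K^\top/\sqrt d\big), \tag{1}
$$

where $\exp$ acts entrywise and $\mathbf 1$ is an all-ones column of the appropriate length.

Clustered attention [2] replaces each query by a centroid and bounds the error through the Lipschitz continuity of softmax. Nyströmformer [3] reconstructs $\mathbf S$ from three smaller softmax matrices, while Skyformer [4] first embeds the kernel matrix in a symmetric one. PnP-Nystra [5] gives a spectral-norm bound for the approximation of $\mathbf G$. In LoSpAttn, Palaniappan, Jose, Vinod, and Nair [6, Theorem 1] bound the error in the normalized matrix $\mathbf S$. Theirs is the only proof of that theorem known to us. It compares each query with a nearest landmark and then quotes from [7] that softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

The quoted inequality carries the analytic work, and it has several proofs. One bounds the Jacobian of softmax along a segment, as in [8]. Cohen and Fausti [9] obtain a sharp version by optimizing over the vertices of a ball in Hilbert's projective metric. Wu and Xu [10, Appendix B.1] reach the sharp version by merging the coordinates into two outcomes and maximizing over the probability of one of them.

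We show that the theorem does not need a bound on the distance between two softmax vectors. Our contributions are the following:

- We prove the theorem of [6] by comparing one softmax vector with a *damped* copy of the other. No softmax lemma, derivative computation, or maximization over probabilities is needed, and exact recovery is a special case of the bound.
- The same argument gives the factor $\tanh\delta$. For $\delta>0$, this is smaller than the factor obtained by inserting even the sharp softmax inequality into the original proof.

We keep the interpolation identity and the nearest-landmark comparison of [6]. Pushing weights to their two extreme values is also a known device [9, 10]. The damping is the new step.

## 2. Proposed Method

Section 2.1 recalls the approximation and states the theorem. Section 2.2 explains the idea of the proof.

### 2.1. Preconditioned Nyström Attention

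Let the rows of $\mathbf M\in\mathbb R^{2m\times d}$ be the landmarks. In [6] they are pooled queries and keys, but here they may be arbitrary. Set

$$
\mathbf A=\exp\!\Big(\frac{\mathbf Q\mathbf M^\top}{\sqrt d}\Big),\qquad
\mathbf B=\exp\!\Big(\frac{\mathbf M\mathbf M^\top}{\sqrt d}\Big),\qquad
\mathbf C=\exp\!\Big(\frac{\mathbf M\mathbf K^\top}{\sqrt d}\Big).
$$

Dividing each row of $\mathbf B$ and $\mathbf C$ by its sum gives $\tilde{\mathbf B}$ and $\tilde{\mathbf C}$. The approximation of [6] is

$$
\widehat{\mathbf G}=\mathbf A\tilde{\mathbf B}^{\dagger}\tilde{\mathbf C},\qquad
\widehat{\mathbf S}=\operatorname{diag}(\widehat{\mathbf G}\mathbf 1)^{-1}\widehat{\mathbf G}. \tag{2}
$$

Write $h_m$ for the largest Euclidean distance from a query or key to its nearest landmark. For a matrix, $\|\cdot\|_\infty$ is the induced infinity norm, which equals the largest $\ell_1$ norm of a row.

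**Theorem 1 (Approximation Error).** *Let the queries, keys, and landmarks lie in the Euclidean ball of radius $R_0$ about the origin. Assume that $\tilde{\mathbf B}$ is invertible, with $\|\tilde{\mathbf B}^{-1}\tilde{\mathbf C}\|_\infty\le M_0$. Then*

$$
\|\mathbf S-\widehat{\mathbf S}\|_\infty\;\le\;(1+M_0)\tanh\!\Big(\frac{R_0h_m}{\sqrt d}\Big)\;\le\;\frac{R_0}{\sqrt d}(1+M_0)h_m. \tag{3}
$$

*In particular, $\widehat{\mathbf S}=\mathbf S$ if $m=N$ and $\mathbf M=[\mathbf Q;\mathbf K]$.*

The outer inequality and the last assertion form Theorem 1 of [6], under the same hypotheses. The complete proof is in Appendix A.

### 2.2. Damped Subtraction

Put $\delta=R_0h_m/\sqrt d$ and $\tau=\tanh\delta$. Moving from a nearest landmark to a query multiplies each softmax weight, up to a common scale, by a factor in $[1-\tau,1+\tau]$. An average of signs that equals $y$ at the landmark is therefore at most

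$$
\frac{y+\tau}{1+\tau y}\;\le\;\tau+(1-\tau^2)\,y \tag{4}
$$

at the query. The error at the landmark is zero, so we are free to subtract it with coefficient $1-\tau^2$ instead of $1$. This cancels the unknown $y$ in (4) and leaves only $\tau$.

## 3. Comparison Results

Nothing in this section is used in the proof.

**Steps Required.** Table 1 compares our argument with the original proof, completed by either of two short proofs of the inequality it cites. All three arguments begin with the same interpolation identity.

*Table 1. The work that remains after interpolation at the landmarks.*

| Proof | Softmax estimate | Exact recovery | Factor multiplying $1+M_0$ |
|---|---|---|---|
| [6] with the Jacobian argument | Differentiate, bound the Jacobian, integrate | Block computation | $\delta$ |
| [6] with the two-outcome argument of [10] | Pass to extreme weights, solve a one-variable maximization | Block computation | $2\tanh(\delta/2)$ |
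| This paper | Pass to extreme weights, drop a square | The case $h_m=0$ | $\tanh\delta$ |

The saving in exact recovery is independent of damping, since that assertion also follows from the linear bound in (3).

**Effect of Damping.** With coefficient $1$, one must bound $(y+\tau)/(1+\tau y)-y$ uniformly in $y$. This takes a further argument, such as locating the maximum or applying the mean value theorem in log-odds coordinates. It also gives a weaker result. The logit vectors $(\delta/2,-\delta/2)$ and $(-\delta/2,\delta/2)$ differ by $\delta$ in $\ell_\infty$, and their softmax vectors differ by $2\tanh(\delta/2)$ in $\ell_1$. Since $2\tanh(\delta/2)>\tanh\delta$ for $\delta>0$, no general bound on the undamped difference can reach $\tanh\delta$.

## 4. Conclusion

The LoSpAttn error theorem, including exact recovery, follows from interpolation at the landmarks and one algebraic inequality. The numerical gain is modest, because $\tanh\delta$ and $\delta$ agree to first order, and we do not claim that (3) is optimal. Like the original theorem, our result concerns the exact inverse of $\tilde{\mathbf B}$ and takes $M_0$ as given. Bounding $M_0$ for pooled landmarks is a natural next question.

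## Appendix

### A. Proof of Theorem 1

Put $\mathbf W=\tilde{\mathbf B}^{-1}\tilde{\mathbf C}$, $\delta=R_0h_m/\sqrt d$, $\tau=\tanh\delta$, and $\lambda=1-\tau^2$. Let $p_K(\mathbf x)$ and $p_M(\mathbf x)$ be the softmax of $\mathbf K\mathbf x/\sqrt d$ and $\mathbf M\mathbf x/\sqrt d$, written as rows.

The rows of $\tilde{\mathbf B}$ and $\tilde{\mathbf C}$ sum to one, so $\mathbf W\mathbf 1=\mathbf 1$ and $\widehat{\mathbf G}\mathbf 1=\mathbf A\mathbf 1$. The row of $\mathbf S-\widehat{\mathbf S}$ for a query $\mathbf q$ is therefore $p_K(\mathbf q)-p_M(\mathbf q)\mathbf W$. Let $\mathbf z$ be a landmark nearest to $\mathbf q$. The corresponding row of $\tilde{\mathbf B}\mathbf W=\tilde{\mathbf C}$ reads $p_M(\mathbf z)\mathbf W=p_K(\mathbf z)$, so the error row equals

$$
\big[p_K(\mathbf q)-\lambda p_K(\mathbf z)\big]-\big[p_M(\mathbf q)-\lambda p_M(\mathbf z)\big]\mathbf W. \tag{5}
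$$

We show that each bracket has $\ell_1$ norm at most $\tau$. Let $p$ be $p_K$ or $p_M$, and let $\mathbf x_j$ run over the keys or the landmarks accordingly. Then $p_j(\mathbf q)$ is proportional to $r_j\,p_j(\mathbf z)$, where

$$
r_j=\frac{\exp\big((\mathbf q-\mathbf z)^\top\mathbf x_j/\sqrt d\big)}{\cosh\delta}\in[1-\tau,\,1+\tau],
$$

because the exponent lies in $[-\delta,\delta]$ and $e^{\pm\delta}/\cosh\delta=1\pm\tau$.

Take any column $\mathbf v$ with entries $\pm1$, and put $y=p(\mathbf z)\mathbf v\in[-1,1]$. A weighted average of signs cannot decrease when the $+1$ entries gain weight and the $-1$ entries lose weight. Replacing $r_j$ by $1+\tau v_j$ thus gives

$$
p(\mathbf q)\mathbf v
=\frac{\sum_j r_j\,p_j(\mathbf z)\,v_j}{\sum_j r_j\,p_j(\mathbf z)}
\le\frac{y+\tau}{1+\tau y}
\le\tau+\lambda y,
$$

where the last step holds because $1+\tau y>0$ and $(\tau+\lambda y)(1+\tau y)=y+\tau+\lambda\tau y^2$. Hence $[p(\mathbf q)-\lambda p(\mathbf z)]\mathbf v\le\tau$ for every sign vector $\mathbf v$, which means that $\|p(\mathbf q)-\lambda p(\mathbf z)\|_1\le\tau$.

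Every row of $\mathbf W$ has $\ell_1$ norm at most $M_0$, so (5) has $\ell_1$ norm at most $(1+M_0)\tau\le(1+M_0)\delta$. This proves (3). If $\mathbf M=[\mathbf Q;\mathbf K]$, then $h_m=0$, and so $\widehat{\mathbf S}=\mathbf S$. $\square$
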